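# How Many Stages Does Efficient Coordination Need in Large Global Games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Gaussian global game with linear payoffs in which agents may postpone an irreversible risky action at the price of a discount. A designer commits to what the agents are told, including what they learn about earlier play, and makes no transfers. If the designer observes the fundamental and the population is large, two stages suffice: private labels and one public bit of feedback force first-best play in every rationalizable profile, outside an arbitrarily narrow band of fundamentals. This holds at every noise level and discount factor. With three stages and noise variance below $2\pi$, a designer who sees only actions can force an arbitrarily close approximation of the Pareto-selected equilibrium of Park, Touri and Vasconcelos. We also prove converses, in a model that allows public randomization. When the population grows and then the noise vanishes, guaranteeing first-best welfare takes exactly two stages for the first designer and exactly three for the second. Without feedback, no fixed number of stages is enough.

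## I. Introduction

Suppose that many agents face a task whose difficulty each of them measures with noise. Joining pays only if enough others join, and an agent may wait for news at the cost of part of its reward. A designer would like everyone to join whenever the task is worth doing. The designer can neither pay nor command the agents, and cannot choose their equilibrium. We ask whether messages alone can guarantee the efficient outcome, and how many stages this takes.

Task allocation, investment and technology adoption problems of this kind are modeled as *global games* [2], [3]. With one stage and small noise, the agents play the risk-dominant action and abandon many worthwhile tasks. Dasgupta [4] showed that an option to delay can reduce this loss. Park, Touri and Vasconcelos [1] studied a two-stage model with fixed noise in which first-stage participation is announced. In an infinite population the announcement reveals the fundamental, so the second stage has several equilibria. Their welfare analysis assumes that the Pareto-dominant one is played.

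Removing such an assumption is the aim of adversarial information design. In static games the designer is limited by the *sequential obedience* condition of Morris, Oyama and Takahashi [5]; see also [6], [7]. The dynamic methods we know of that overcome this limit use long horizons or control the order of moves. Gale [8] uses observed moves in short periods, Dasgupta, Steiner and Stewart [9] use many rounds of private learning, Basak and Zhou [10] use frequent viability tests, and Sato [11] lets the designer choose the extensive form. Closest to our work, Koh, Sanguanmoo and Uzui [12] uniquely implement the largest equilibrium in continuous time by chaining many small signals. Basak and Zhou [13] obtain uniqueness with a timely alert, but their designer wants to prevent the irreversible action, so the option to wait works in the designer's favor.

We show that, in a large population, a long horizon is unnecessary. In the model of [1], a designer who knows the fundamental needs only two stages and one bit of feedback, at any noise level (Theorem 1). With three stages and noise variance below $2\pi$, a designer who sees only actions can force, approximately, the selection assumed in [1] (Theorem 2). For small noise, neither stage count can be reduced, and feedback cannot be dropped (Theorems 3 and 4).

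Contagion from rare states through noisy integer messages comes from [14], [5]. Pass/fail announcements appear in [10], and insuring early movers with a later signal is the idea of [12]. Our new ingredients are a heavy-tailed distribution for the messages and a random audit of the agents' policies. Together they replace the long chain of signals by a single one.

Section II sets up the model. Sections III and IV treat the two designers, Section V gives the converses, and Section VI lists open questions.

## II. System Model

### A. Agents and actions

There are $N$ agents and $T$ stages. Agent $i$ chooses $A_i^{(t)}\in\{0,1\}$ subject to $\sum_t A_i^{(t)}\le1$. It *acts* at stage $t$ if $A_i^{(t)}=1$. First-stage and final participation are
$$S=\frac1N\sum_i A_i^{(1)},\qquad F=\frac1N\sum_{i,t}A_i^{(t)}.$$

### B. Information structure and feedback mechanisms

The fundamental is $\Theta\sim\mathcal N(0,1)$. Agent $i$ observes $Y_i=\Theta+Z_i$, where the $Z_i\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $\Theta$. With $\alpha=1/(1+\sigma^2)$, the law of $\Theta$ given $Y_i=y$ is $\mathcal N(\alpha y,\alpha\sigma^2)$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

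**Definition 1.** A *mechanism* is a commonly known rule that sends each agent a message from a finite set before each stage. Messages may depend on past actions, on $\Theta$, and on the designer's independent random draws. The mechanism is *uninformed* if it does not use $\Theta$. It is *without feedback* if it does not use past actions.

Agents learn about the others' actions only through messages. Before each stage they also see an independent public uniform random number, which the designer does not use. These numbers are needed only to construct the equilibrium in Theorem 4. Theorems 1–3 hold with or without them.

### C. Policies, utility, and rationalizability

A policy maps an agent's observations to its actions. For a discount factor $\gamma\in(0,1)$, utility is
$$u_i=\sum_t\gamma^{t-1}A_i^{(t)}(F-\Theta).$$
The game of [1] is the case in which $T=2$ and the mechanism announces $S$.

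Welfare is $W=\frac1N\sum_i\mathbb E[u_i]$. Put
$$\overline W(x)=\mathbb E\big[(1-\Theta)\mathbb 1(\Theta\le x)\big].$$
Since $u_i\le(1-\Theta)^+$, first-best welfare is $W^\star=\overline W(1)$. It is attained when everyone acts at once if $\Theta\le1$ and nobody acts otherwise. For $x<1$ we have $\overline W(x)<W^\star$.

**Definition 2.** A *conjecture* is a distribution over the other agents' policy profiles, independent of the random variables of the game. In each round, delete the policies that are not a best reply to any conjecture over surviving policies. A policy is *rationalizable* if it survives every round.

Every Bayesian Nash equilibrium (BNE) uses rationalizable policies with probability one, and a BNE always exists (Appendix B). We do not assume symmetric or threshold policies. Statements about play hold almost surely, and $o(1)$ refers to $N\to\infty$.

## III. Two Stages with an Informed Designer

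**Theorem 1.** Let $\sigma>0$, $\gamma\in(0,1)$ and $\eta\in(0,1/2)$. For all sufficiently large $N$ there is a two-stage mechanism, using $\Theta$, whose only second-stage message is one public bit and under which, in every rationalizable profile,

1. all agents act in the first stage if $\Theta\le1-\eta$;
2. no agent ever acts if $\Theta>1+\eta$.

In particular, every rationalizable profile has $W\ge W^\star-2\eta$.

The mechanism gives each agent an integer label, and the bit reports whether the low labels have acted. We show that after a favorable bit the remaining agents act, by induction from the highest label downward. We then show that agents prefer to act before the bit, by induction from the lowest label upward.

### A. A heavy-tailed distribution

A label will usually be $\omega+\xi$, where $\omega$ is a common level and $\xi$ is private noise. The next lemma concerns an agent with label $\ell$ who learns that $\omega\le X$. Up to a boundary term, it expects few labels in $[X,\ell]$, whatever $X$ and $\ell$ are.

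**Lemma 1.** For each $\delta\in(0,1)$ there are a constant $C$ and a positive, decreasing probability mass function $p$ on $\{0,1,\dots\}$ with the following property. Let $\xi\sim p$, and set $p(n)=0$ for $n<0$. For all integers $X,\ell\ge0$,
$$\sum_{\omega=0}^{X}p(\ell-\omega)\big[\mathbb P(X\le\omega+\xi\le\ell)-\delta\big]\le C\,p(\ell).\tag{1}$$

*Proof.* Let $J=\lceil8/\delta\rceil$, $a=\delta/(2J)$ and $p(n)=c\,(n+1)^{-1-a}$. Comparison with an integral gives $c\le a$. Choose $n_0$ with $\mathbb P(\xi\ge n_0)\le\delta/2$.

If $X>\ell$, the left side of (1) is negative. Otherwise put $g=\ell-X$ and $u=X-\omega$. The left side becomes
$$\sum_{u=0}^Xp(g+u)\big[\mathbb P(u\le\xi\le u+g)-\delta\big].$$
Let $b=\min\{n_0,\lfloor(g+1)/J\rfloor\}$. For $u\ge b$ the probability is at most $\delta/2$. Indeed, either $u\ge n_0$, or the probability is at most $a(g+1)/(u+1)\le aJ$. The sum is therefore at most
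$$b\,p(g)-\frac\delta2\sum_{u=0}^Xp(g+u).\tag{2}$$

If $X\ge Jn_0$, each $u<Jb$ satisfies $u\le X$ and $u\le g$, so $p(g+u)\ge p(g)/4$. Then (2) is at most $b\,p(g)(1-\delta J/8)\le0$.

If $X<Jn_0$, then $p(g)\le(X+1)^2p(\ell)$, so (2) is at most $J^2n_0^3\,p(\ell)$. Take $C=J^2n_0^3$. ∎

### B. The audit protocol

Fix $\varepsilon\in(0,1/4)$, put $\delta=\varepsilon/7$, and take $p$ and $C$ from Lemma 1. Choose, in this order:

- $B$ with $\mathbb P(Y_i>B\mid\Theta=1)\le\delta/4$;
- $\beta=\frac12\mathbb P(\Theta\le-3\mid Y_i=B)$;
- an integer $L\ge2C/\beta$;
- an integer $M\ge L$ with $\mathbb P(L+\xi>M)\le\delta$;
- $\kappa=\min\{\delta,(1-\gamma)\beta p(M)/8\}$.

None of these depends on $N$.

The protocol occupies the last two stages, called the *opening* and *closing* stages. It uses an estimate $\hat\Theta$ of the fundamental. If $\hat\Theta>1+2\varepsilon$, the designer announces STOP. If $1-2\varepsilon<\hat\Theta\le1+2\varepsilon$, it announces NONE. Neither announcement is followed by another message. Otherwise the designer proceeds as follows.

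1. *Level.* In the *easy case* $\hat\Theta\le-2$, set $\omega=0$. In the *regular case* $\hat\Theta>-2$, draw $\omega$ uniformly from $\{0,\dots,L\}$.
2. *Labels.* Independently for each agent, with probability $\kappa$ make it an *auditor*, with a label uniform on $\{0,\dots,L-1\}$. Otherwise its label is $\omega+\xi_i$, with $\xi_i\sim p$. Before the opening stage each agent is told only its label, with all labels above $M$ shown as $M+1$.
3. *Feedback.* Let $V_k$ count the auditors with label $k$ who have not acted by the end of the opening stage. Let $X$ be the least $k<L$ with $V_k>2\delta\kappa N/L$, and let $X=L$ if there is none. Before the closing stage, announce the bit $\mathbb 1(\omega\le X)$.

For use in Section IV, we allow each agent to be an *outsider*, independently, with probability at most $\delta/4$. The draws above are made for outsiders too, but they receive none of the protocol's messages. The other agents are *participants*. Earlier messages tell a participant only that it is one, and its actions do not affect $\hat\Theta$.

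Call $\hat\Theta$ *accurate* if, for each $c\in\{-2,\,1-2\varepsilon,\,1+2\varepsilon\}$,
$$\mathbb P\big(\hat\Theta\le c\le\Theta-\varepsilon\ \text{ or }\ \Theta+\varepsilon\le c<\hat\Theta\ \big|\ \Theta,\,Y_i,\ i\text{ participates}\big)=o(1).$$
The bound must be uniform in $i$, $\Theta$, $Y_i$ and the policies surviving some fixed number of rounds.

### C. Rationalizable behavior

**Lemma 2.** Suppose $\hat\Theta$ is accurate and $N$ is large. In every rationalizable profile, each participant with $Y_i\le B$ who receives a label at most $M$ has acted by the end of the opening stage.

*Proof.* Fix a participant $i$, a signal $y\le B$, a label $\ell\le M$, and surviving policies of the others. Condition throughout on $Y_i=y$, on $i$ participating, and on the public random numbers. Our bounds are uniform in these data, so they hold under every conjecture.

Let $Nq_k$ count the agents $j\ne i$ who, given their realized signals and histories, would not have acted by the end of the opening stage if labeled $k$. Let $Nr_k$ count those who would never act if labeled $k$ and the bit were $1$. Thus $r_k\le q_k$.

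Compute $V_k$ and $X$ without agent $i$. These are the true values unless $i$ is an auditor. Auditors' labels do not depend on $\omega$. Hence, given $\Theta$, the signals and the earlier history, $X$ is independent of $\omega$ and of the draws made for $i$.

Let $\mathcal E$ be the event that either no labels are issued or all of the following hold:

- (a) $\Theta\le1-\varepsilon$, and $\Theta\le-1$ in the easy case.
- (b) At most $\delta N$ agents $j\neq i$ are outsiders or have $Y_j>B$.
- (c) $|LV_k/(\kappa N)-q_k|\le\delta/2$ for all $k<L$.
- (d) The number of $j\ne i$ who, with their actual labels, would never act if the bit were $1$ is at most $N\big(\sum_kp(k-\omega)r_k+2\delta\big)$.

Accuracy controls (a). The counts in (b)–(d) are sums of conditionally independent indicators. Their means are, respectively, at most $\delta N/2$ when $\Theta\le1$, exactly $\kappa Nq_k/L$, and at most $N(\sum_kp(k-\omega)r_k+\kappa)$. By Chebyshev's inequality, $\mathbb P(\mathcal E^c\mid\Theta)=o(1)$ uniformly.

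Acting, instead of following any plan that waits, loses at most $\max\{1,\Theta\}$. Since $\mathbb E[\Theta^+\mid Y_i=y]$ is bounded for $y\le B$, the event $\mathcal E^c$ costs $o(1)$ in the estimates below. The event that $i$ is an auditor costs at most a further $\kappa$.

*Step 1: the closing stage.* We show by downward induction on $\ell\le M$ that a participant with $y\le B$ and label $\ell$ who has waited acts when the bit is $1$.

Work on $\mathcal E$, with $i$ not an auditor and the bit equal to $1$. By (c), $r_k\le q_k\le3\delta$ for $k<X$. By (b) and the induction hypothesis, $r_k\le\delta$ for $\ell<k\le M$. Labels above $M$ have probability at most $\delta$. So if $i$ acts, (d) gives
$$1-F\le6\delta+h(\omega,X),\qquad h(\omega,X)=\sum_{X\le k\le\ell}p(k-\omega).$$
Consequently $F-\Theta\ge\delta-h(\omega,X)$ in the regular case. In the easy case the bit is always $1$ and $F-\Theta\ge1$. By accuracy, the easy case has probability at least $\beta$ for large $N$.

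Using the independence of $X$ and $\omega$, and then Lemma 1,
$$\begin{aligned}
&\mathbb E\big[(F-\Theta)\,\mathbb 1(\text{label }\ell,\ \text{bit }1)\big]\\
&\quad\ge(1-\kappa)\Big(\beta p(\ell)+\mathbb E\Big[\frac{\mathbb 1(\text{regular})}{L+1}\sum_{\omega=0}^Xp(\ell-\omega)\big(\delta-h(\omega,X)\big)\Big]\Big)-\kappa-o(1)\\
&\quad\ge(1-\kappa)\Big(\beta-\frac C{L+1}\Big)p(\ell)-\kappa-o(1)\\
&\quad\ge\beta p(M)/8-o(1).
\end{aligned}$$
This is positive for large $N$. Every best reply that reaches this observation therefore acts there.

*Step 2: the opening stage.* We prove the lemma by upward induction on $\ell\le M$.

Work on $\mathcal E$, with $i$ not an auditor and labeled $\ell$. Then $\omega\le\ell$. For $k<\omega$, the induction hypothesis and (b) give $q_k\le\delta$. By (c), $X\ge\omega$, so the bit is $1$.

By Step 1 and (b), $r_k\le\delta$ for all $k\le M$. Hence (d) gives $F\ge1-4\delta$ if $i$ acts. Thus $F-\Theta\ge0$, and $F-\Theta\ge1$ in the easy case.

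Because $i$ is not an auditor, its timing does not affect the others. Acting now therefore gains at least $(1-\gamma)(F-\Theta)$ over any plan that waits, in opening-stage units. The expected gain on the event that the label is $\ell$ is at least
$$(1-\kappa)(1-\gamma)\beta p(\ell)-\kappa-o(1),$$
which is positive for large $N$. The two inductions use $2(M+1)$ rounds of deletion. ∎

*Proof of Theorem 1.* Run the protocol with $\varepsilon=\eta/2$, $\hat\Theta=\Theta$ and no outsiders. After STOP, acting has a negative payoff, which proves part 2.

Now let $\Theta\le1-2\varepsilon$, and take an agent $i$ with any signal and any label. Conditional on $\Theta$, $Y_i$, $\omega$ and that label, $\mathcal E$ still has probability $1-o(1)$ uniformly. On $\mathcal E$, Lemma 2 gives $q_k\le\delta$ for all $k\le M$. So $V_k+1\le2\delta\kappa N/L$ for all $k<L$ when $N$ is large, and the bit is $1$ whatever $i$ does.

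As in Step 2, acting at once gains at least $(1-\gamma)(2\varepsilon-4\delta)>0$ on $\mathcal E$. It loses at most $1$ elsewhere. This proves part 1.

The band $|\Theta-1|\le\eta$ has probability at most $\eta$, and the loss per agent there is at most $2$. The welfare bound follows. ∎

**Remark 1.** Part 1 does not need linear payoffs, or even complementarity. Replace $F-\Theta$ by measurable payoffs $v_i(F,\Theta)\in[-1,1]$, and fix $b\in(0,1/2)$ and $\bar\theta>-2$. Suppose $v_i\ge b$ when $\Theta\le-2$, and also when $\Theta\le\bar\theta$ and $F\ge1-b$.

With $\varepsilon=b^2/2$, the rescaled payoff $bv_i/2$ is at least $F-1+\varepsilon$ for $\Theta\le\bar\theta$, and at least $\varepsilon$ in the easy case. Issue labels when $\Theta\le\bar\theta$, compute $B$ at $\bar\theta$, and replace $\beta$ by $\varepsilon\beta$. The same proof shows that, for large $N$, everyone acts at once whenever $\Theta\le\bar\theta$.

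## IV. Three Stages with an Uninformed Designer

### A. The Pareto-selected equilibrium

Define
$$\begin{aligned}
D_0(x,y)&=\mathbb E\big[\Phi\big(\tfrac{x-\Theta}\sigma\big)-\Theta\ \big|\ Y_i=y\big],\\
D_1(x,y)&=\mathbb E\big[(1-\gamma)(1-\Theta)^++\big(\Phi\big(\tfrac{x-\Theta}\sigma\big)-\Theta\big)\mathbb 1(\Theta>1)\ \big|\ Y_i=y\big].
\end{aligned}$$
These are the gains from acting at once against an infinite population that uses threshold $x$. The first refers to the single-stage game and the second to the Pareto-selected game of [1]. Both are continuous, nondecreasing in $x$ and strictly decreasing in $y$.

**Lemma 3.** The function $D_0(x,x)$ has a unique zero $\tau_0$. If $\sigma^2<2\pi$, then $D_1(x,x)$ has a unique zero $\tau^\star$. Each function is positive to the left of its zero and negative to the right.

*Proof.* Given $Y_i=x$, write $\Theta=\alpha x+\sigma\sqrt\alpha\,G$ with $G$ standard normal. Then $(x-\Theta)/\sigma=\alpha\sigma x-\sqrt\alpha\,G$, so
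$$D_0(x,x)=\Phi\big(\alpha\sigma x/\sqrt{1+\alpha}\big)-\alpha x.$$
This is positive for $x\le0$, concave for $x\ge0$, and tends to $-\infty$.

The second claim is [1, Theorem 2]. For fixed $G$, the integrand of $D_1$ is nonnegative and strictly decreasing in $x$ while $\Theta\le1$. Afterwards it is negative, with slope at most $\alpha(\sigma/\sqrt{2\pi}-1)<0$. So $D_1(x,x)$ decreases strictly from $+\infty$ to $-\infty$. ∎

In the *Pareto-selected outcome* of [1], agent $i$ acts in stage 1 if $Y_i\le\tau^\star$. Otherwise it acts in stage 2 if $\Theta\le1$, and never if $\Theta>1$. Let $W_{\rm P}$ be the welfare of this outcome in an infinite population.

As $\sigma\to0$, $D_1(x,x)$ tends to $(1-\gamma)(1-x)$ for $x<1$ and to $\frac12-x$ for $x>1$. Hence $\tau^\star\to1$, and by dominated convergence $W_{\rm P}\to W^\star$.

### B. Forcing the selection

**Theorem 2.** Let $0<\sigma^2<2\pi$, $\gamma\in(0,1)$ and $\eta>0$. For all sufficiently large $N$ there is an uninformed three-stage mechanism with the following property. In every rationalizable profile, each agent's actions agree with the Pareto-selected outcome with probability at least $1-\eta$, and $|W-W_{\rm P}|\le\eta$.

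*Proof.* See Appendix A. ∎

**Remark 2.** The designer cannot simply invert $S$ to find $\Theta$, because the first-stage policies are not known in advance. Instead, it gives a small group a message that almost always means that no feedback will follow. That group behaves as in the single-stage game, so its participation reveals $\Theta$.

## V. Limits on Coordination Efficiency

We first show that information about the fundamental cannot replace feedback.

**Theorem 3.** Fix $T\ge1$, $\gamma\in(0,1)$ and $\eta>0$. For all sufficiently small $\sigma$ and sufficiently large $N$, every $T$-stage mechanism without feedback has a BNE with
$$W\le\overline W\Big(1-\frac1{2T}\Big)+\eta.$$

*Proof.* See Appendix B. ∎

Next we show that an uninformed designer needs the third stage.

**Theorem 4.** Fix $\gamma\in(0,1)$ and $\eta>0$. For each sufficiently small $\sigma$ and all sufficiently large $N$, every two-stage mechanism whose first-stage messages do not depend on $\Theta$ has a BNE, possibly using the public random numbers, with
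$$W\le\overline W(1-2^{-15})+\eta.$$

*Proof.* See Appendix C. ∎

We have not optimized the constant. The theorem covers the mechanism of [1]. So for small noise and large $N$, that game has an equilibrium whose welfare is bounded away from $W_{\rm P}$.

Call a class of mechanisms *efficient in the limit* if
$$\lim_{\sigma\to0}\ \liminf_{N\to\infty}\ \sup_{\text{mechanisms}}\ \inf_{\text{rationalizable profiles}}W=W^\star.$$

**Corollary 1.** For every $\gamma\in(0,1)$, the least $T$ for which $T$-stage mechanisms are efficient in the limit is as follows. The same is true with BNE in place of rationalizable profiles.

| Messages may depend on | Least number of stages |
|---|---|
| the fundamental and past actions | 2 |
| past actions only | 3 |
| the fundamental only | no finite number |

*Proof.* Theorems 1 and 2, with $W_{\rm P}\to W^\star$, give sufficiency. A one-stage mechanism has no feedback, so Theorem 3 excludes $T=1$ and also gives the last row. Theorem 4 excludes $T=2$ in the second row. ∎

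## VI. Conclusions and Future Work

In a large population, one opportunity to delay lets an informed designer remove almost all coordination failure using messages alone. For small noise, not knowing the fundamental costs exactly one more stage.

The mechanisms require commitment and control over what agents see of past play. The population size required by our proof is at least exponential in $1/\eta$. It remains open how large the population must really be, what the exact two-stage guarantee of an uninformed designer is, and what survives when agents observe their neighbors in a network.

## References

[1] S. Park, B. Touri, and M. M. Vasconcelos, "Strategic delay and coordination efficiency in global games," arXiv:2604.05298, 2026.

[2] H. Carlsson and E. van Damme, "Global games and equilibrium selection," *Econometrica*, vol. 61, 1993.

[3] S. Morris and H. S. Shin, "Global games: Theory and applications," in *Advances in Economics and Econometrics*, Cambridge University Press, 2003.

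[4] A. Dasgupta, "Coordination and delay in global games," *J. Econ. Theory*, vol. 134, 2007.

[5] S. Morris, D. Oyama, and S. Takahashi, "Implementation via information design in binary-action supermodular games," *Econometrica*, vol. 92, 2024.

[6] F. Farhadi and M. Chli, "Robust information design for multi-agent systems with complementarities: Smallest-equilibrium threshold policies," in *Proc. AAMAS*, 2026.

[7] N. Inostroza and A. Pavan, "Adversarial coordination and public information design," CMS-EMS Discussion Paper 1594, 2023.

[8] D. Gale, "Dynamic coordination games," *Economic Theory*, vol. 5, 1995.

[9] A. Dasgupta, J. Steiner, and C. Stewart, "Dynamic coordination with individual learning," *Games Econ. Behav.*, vol. 74, 2012.

[10] D. Basak and Z. Zhou, "Diffusing coordination risk," *Amer. Econ. Rev.*, vol. 110, 2020.

[11] H. Sato, "Robust implementation in sequential information design under supermodular payoffs and objective," *Rev. Econ. Design*, 2023.

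[12] A. Koh, S. Sanguanmoo, and K. Uzui, "Informational puts," arXiv:2411.09191, 2024.

[13] D. Basak and Z. Zhou, "Panics and early warnings," *J. Polit. Econ.*, vol. 133, 2025.

[14] A. Rubinstein, "The electronic mail game: Strategic behavior under 'almost common knowledge'," *Amer. Econ. Rev.*, vol. 79, 1989.

[15] D. Oyama and S. Takahashi, "Generalized belief operator and robustness in binary-action supermodular games," *Econometrica*, vol. 88, 2020.

[16] P. Milgrom and R. Weber, "Distributional strategies for games with incomplete information," *Math. Oper. Res.*, vol. 10, 1985.

[17] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. Amer. Math. Soc.*, vol. 3, 1952.

## Appendix

### A. Proof of Theorem 2

**The mechanism.** With probability $\varepsilon$ the designer chooses the *silent regime*: everyone is told SILENT and nothing more. Otherwise it chooses the *active regime*. There, each agent is independently an outsider with probability $\nu\le\delta/4$. Outsiders are told SILENT and nothing more. The others are told that they are participants.

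In the active regime, let $\hat S$ be the fraction of outsiders who act in stage 1, taken to be $0$ if there are none. The designer runs the audit protocol in stages 2 and 3 with
$$\hat\Theta=\tau_0-\sigma\Phi^{-1}(\hat S)\in[-\infty,\infty].$$
We choose $\varepsilon$ first, then $\nu$, then $N$.

**Iterating on thresholds.** Acting in stage 1 pays between $-\alpha y$ and $1-\alpha y$. The optimal payoff from waiting lies between $0$ and $\gamma\mathbb E[(1-\Theta)^+\mid y]$. So there is $K>1+|\tau_0|+|\tau^\star|$, depending only on $\sigma$ and $\gamma$, such that agents with $y<-K$ act in stage 1 and agents with $y>K$ do not. An agent with $y>K$ who is told SILENT never acts.

Let $(D,\tau)$ be $(D_0,\tau_0)$ or $(D_1,\tau^\star)$, and let $\chi\in(0,1)$. By Lemma 3 and uniform continuity, there is $e=e(D,\chi)>0$ with
$$D(x,x+e)>e\ \text{ on }[-K,\tau-\chi],\qquad D(x,x-e)<-e\ \text{ on }[\tau+\chi,K].$$
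Suppose that best replies within some group of agents have the following two properties for $|y|\le K$.

- (i) If all members with signals below $x$ act in stage 1 and $D(x,y)>e$, then a member with signal $y$ acts in stage 1.
- (ii) If all members with signals above $x$ abstain and $D(x,y)<-e$, then a member with signal $y$ abstains.

Each round of deletion then moves both bounds inward by $e$. After finitely many rounds, members act in stage 1 below $\tau-\chi$ and abstain above $\tau+\chi$.

**Agents told SILENT.** For this group, abstaining means never acting. Take $e=e(D_0,\varepsilon/2)$, and choose $\nu>0$ so that also $\nu/\varepsilon\le(1-\gamma)e/2$.

Let $v(y)$ be the expectation of $F-\Theta$ in the silent regime when the agent acts. It does not depend on when the agent acts. The agent assigns probability at most $\nu/\varepsilon$ to the active regime. So its undiscounted payoff from acting at any stage is within $\nu/\varepsilon$ of $v(y)$.

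Under the hypothesis of (i), $v(y)\ge D_0(x,y)>e$. Then $v-\nu/\varepsilon>\gamma(v+\nu/\varepsilon)>0$, so acting in stage 1 is uniquely optimal. Under the hypothesis of (ii), $v(y)\le D_0(x,y)+1/N$, so acting has a negative payoff for large $N$.

Outsiders therefore act in stage 1 below $\tau_0-\varepsilon/2$ and not above $\tau_0+\varepsilon/2$. Given $\Theta$, each does so with a probability between $\Phi((\tau_0-\varepsilon/2-\Theta)/\sigma)$ and $\Phi((\tau_0+\varepsilon/2-\Theta)/\sigma)$. Since $\hat\Theta\le c$ means $\hat S\ge\Phi((\tau_0-c)/\sigma)$, Chebyshev's inequality shows that $\hat\Theta$ is accurate.

**Participants after stage 1.** If $\Theta\le1-3\varepsilon$, labels are issued with probability $1-o(1)$. By Lemma 2, each agent has then acted by stage 2 with probability at least $1-2\delta-o(1)$.

If $\Theta\ge1+3\varepsilon$, STOP is announced with probability $1-o(1)$. No participant acts after STOP. Those with $y<-K$ have already acted, and for $y\ge-K$,
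$$\mathbb E[(1-\Theta)\mathbb 1(\text{STOP})\mid y]\le-\varepsilon\,\mathbb P(\Theta\ge1+3\varepsilon\mid Y_i=-K)+o(1)<0.$$

**Participants in stage 1.** For this group, abstaining means not acting in stage 1. Let $|y|\le K$. The band $|\Theta-1|<3\varepsilon$ has posterior probability $O(\varepsilon)$, where constants depend only on $\sigma$ and $\gamma$. By the preceding step, acting in stage 1 pays
$$\mathbb E\big[(1-\Theta)^++(S-\Theta)\mathbb 1(\Theta>1)\mid y\big]+O(\varepsilon)+o(1).$$
Waiting pays at most $\gamma\mathbb E[(1-\Theta)^+\mid y]$. Acting in stage 2 exactly when a label arrives attains this bound up to $O(\varepsilon)+o(1)$.

Under the hypothesis of (i), $\mathbb E[S\mid\Theta]\ge\Phi((x-\Theta)/\sigma)-\nu-1/N$. Under that of (ii), $\mathbb E[S\mid\Theta]\le\Phi((x-\Theta)/\sigma)+\nu+1/N$. Hence (i) and (ii) hold for $D_1$, once $\varepsilon$ is small relative to $e(D_1,\chi)$ and $N$ is large.

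It follows that each agent departs from the Pareto-selected outcome with probability $O(\chi+\varepsilon)+o(1)$. The same bound holds for the expected difference in $F$. Since $|u_i|\le1+|\Theta|$, the Cauchy–Schwarz inequality gives $|W-W_{\rm P}|=O(\sqrt{\chi+\varepsilon})+o(1)$. Taking $\chi$ and then $\varepsilon$ small completes the proof. ∎

### B. Proof of Theorem 3

**Existence of equilibria.** We use the standard compactness argument of [16], ignoring the public random numbers. An agent has finitely many *plans*, that is, rules from messages to actions. A mixed policy assigns a distribution over plans to each signal. Mixed policies form a convex, weak\*-compact, metrizable set.

Suppose the opponents' policies converge weak\*. Then the probabilities of their plans given $\Theta=\theta$ converge for every $\theta$. By dominated convergence, the payoff of each plan, as a function of $Y_i$, converges in $L^1$. So best replies have a closed graph.

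The Kakutani–Fan–Glicksberg theorem [17] states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values. It yields a BNE. It also applies when the permitted plans depend measurably on the signal.

**Marking information sets.** We adapt the summation argument for static games in [15], [5]. Put $\theta_T=1-1/(2T)$ and fix $x\in(\theta_T,1)$. Without feedback, the messages are random variables that do not depend on play.

At step $0$, mark all information sets with $Y_i\le x$. Let $F^r$ be the fraction of agents who, along the realized messages, meet an information set marked by step $r$. Let $F_{-i}^r$ omit the contribution of agent $i$.

The later steps cycle through the pairs $(i,t)$. Step $r$ marks every unmarked stage-$t$ information set $I$ of agent $i$ with
$$\mathbb E\big[F_{-i}^{r-1}+1/N-\Theta\ \big|\ I\big]\ge0.\tag{3}$$
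Let $F^\infty=\lim_rF^r$.

Take a BNE of the game in which agents may act only at marked sets. In it, $F\le F^\infty$. At a set that is never marked, passing to the limit in (3) shows that acting pays at most zero. So this is a BNE of the unrestricted game.

**Bounding participation.** Let $U=F^\infty-F^0$. Integrate (3) over the sets marked at step $r$, and sum over $r$. In each realization, $NU$ agents contribute, with at most $T$ terms each.

In these agents' first terms, $F_{-i}^{r-1}+1/N$ takes the values $F^0+1/N,\dots,F^\infty$, once each. Every other term is at most $(1-\Theta)^+$. Therefore
$$0\le\mathbb E\Big[U\Big(\frac{F^0+1/N+F^\infty}2-\Theta+(T-1)(1-\Theta)^+\Big)\Big].$$
For $\Theta\le x$, the integrand is at most $T(1-F^0)(1-\Theta)$. For $\Theta>x$, it is at most $-T(x-\theta_T)U+F^0/2+1/(2N)$. Hence
$$T(x-\theta_T)\,\mathbb E[U\mathbb 1(\Theta>x)]\le T\,\mathbb E[(1-\Theta)\mathbb 1(\Theta\le x<Y_1)]+\tfrac12\mathbb P(Y_1\le x<\Theta)+\tfrac1{2N}.$$
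The right side does not depend on the mechanism, and it vanishes as $\sigma\to0$ and $N\to\infty$. Finally,
$$W\le\mathbb E[F(1-\Theta)^+]\le\overline W(x)+\mathbb P(Y_1\le x<\Theta)+\mathbb E[U\mathbb 1(\Theta>x)].$$
Choosing $x$ close to $\theta_T$ proves the theorem. ∎

### C. Proof of Theorem 4

Let $\varepsilon_0=2^{-15}$, $x=1-\varepsilon_0$, $\sigma\le1/10$ and $w(y)=e^{(y-x)/\sigma}$. We construct an equilibrium under a cap on first-stage participation, and then show that the cap does not bind.

Give each first-stage actor the rank $R_i=F$. Give the second-stage actors the ranks $S+1/N,\dots,F$, in the order that maximizes
$$H=\frac1N\sum_{i\text{ acts}}w(Y_i)\,\mathbb 1(Y_i>x)\,(R_i-\Theta).$$
Write $H=H_1+H_2$ for the contributions of the two stages.

**Part I: a constrained equilibrium.** Let $m=(m_i)$ be the first-stage messages, and let $\rho_i(y,m_i)$ be the probability that agent $i$ acts in stage 1. Let $Q$ be the convex, weak\*-compact set of all $\rho$ satisfying
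$$\mathbb E[S\,\mathbb 1(\Theta>x)]\le\tfrac14\mathbb P(\Theta>x).\tag{4}$$
Let $\Gamma(\rho)$ be the set of mixed policy profiles with first-stage probabilities $\rho$, optimal second-stage behavior, and $\mathbb E[H_2]\ge0$.

The set $\Gamma(\rho)$ is nonempty. To see this, fix $\rho$ and mark second-stage information sets as in Appendix B, starting with none. At each step, one agent's sets are marked where acting has a nonnegative payoff against the first-stage actors and the sets marked earlier. In the limit, acting exactly at the marked sets is optimal. Multiply the marking inequalities by $(1-\rho_i)w(Y_i)\mathbb 1(Y_i>x)$, which is known at each set, and sum. This gives $\mathbb E[H_2]\ge0$.

The graph of $\Gamma$ is closed. Let $a_i(y,m_i;\pi)$ be the payoff from acting at once against the profile $\pi$, and let $v_i(y,m_i;\pi)\ge0$ be the optimal payoff from waiting. By Appendix B, both are continuous in $\pi$ as elements of $L^1$. Second-stage optimality says that agent $i$ earns $\mathbb E[\rho_ia_i+(1-\rho_i)v_i]$, which is a closed condition. Also $\mathbb E[H_2]$ is continuous, because products of bounded weak\*-convergent functions of distinct variables converge weak\*.

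For a probability measure $\mu$ on profiles, let $\bar a_i$ and $\bar v_i$ denote averages under $\mu$. By [17], the correspondence
$$(\rho,\mu)\ \mapsto\ \operatorname*{arg\,max}_{\rho'\in Q}\sum_i\mathbb E[\rho_i'(\bar a_i-\bar v_i)]\ \times\ \{\mu':\mu'(\Gamma(\rho))=1\}$$
has a fixed point $(\rho,\mu)$. Let the agents play $\rho$ in stage 1. The second public random number then selects $\pi\sim\mu$, which they follow in stage 2.

If (4) is strict, then $\rho$ also maximizes the linear objective without the cap, and this play is a BNE.

Lowering $\rho$ preserves (4). So $\bar a_i\ge\bar v_i\ge0$ wherever $\rho_i>0$. This implies that $\rho_i=0$ for $y>1+\sigma^2$, and that $\mathbb E[H_1]\ge0$. Hence
$$\mathbb E[H]\ge0.\tag{5}$$

**Part II: the cap is slack.** Let $s_m(\theta)=\mathbb E[S\mid m,\Theta=\theta]$. This is the Gaussian smoothing of a $[0,1]$-valued function that vanishes above $1+\sigma^2$. So $|s_m'|\le1/(2\sigma)$, and $s_m(\theta)<1/2$ for $\theta>1+\sigma^2$.

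With probability $1-o(1)$, uniformly over mechanisms,
$$|S-s_m(\Theta)|\le\tfrac18,\qquad\frac1N\sum_ie^{Z_i/\sigma}\le2,\qquad\#\{i:Z_i\le-2\sigma\}\le\frac N{32}.$$
For fixed $\sigma$, both $H$ and $w(\Theta)$ are bounded in $L^2$. We may therefore work on this event at a cost of $o(1)$.

Put $x'=x+2\sigma$. Three bounds hold.

1. Always, $H\le2(1-\Theta)^+w(\Theta)$.
2. If $\Theta>x'$ and $F<1/8$, then $H\le0$.
3. If $\Theta>x'$, $F\ge1/8$ and $S\le5/8$, then $H\le(2\varepsilon_0-2^{-10})\,w(\Theta)$.

The first two follow from $R_i\le F\le1$. For the third, at least $N/8-1$ actors have rank at most $3/4$. If $F\le3/4$, every actor does. Otherwise, take the second-stage actors with ranks in $(5/8,3/4]$.

For $N\ge32$, at least $N/16$ of these actors have $Z_i>-2\sigma$. Each of them has $Y_i>x$, $w(Y_i)\ge w(\Theta)/8$ and $R_i-\Theta\le-1/8$. Together they contribute at most $-2^{-10}w(\Theta)$. The positive terms total at most $2\varepsilon_0w(\Theta)$, which proves the third bound.

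Define
$$\theta_m=\max\big\{x',\ \sup\{\theta:s_m(\theta)\ge\tfrac12\}\big\},\qquad\Lambda=\mathbb E\big[w(\Theta)\,\mathbb 1(\Theta>\theta_m,\ F\ge\tfrac18)\big].$$
When $\Theta>\theta_m$ we have $S\le5/8$.

Suppose $\theta_m>x'$. Then $s_m\ge1/4$ on $[\theta_m,\theta_m+\sigma/2]$, so $F\ge1/8$ there. This interval lies in $[0,1.1]$, where $\phi\ge\phi(0)/2$. Thus
$$\int_{x'}^{\theta_m}w\phi\ \le\ \sigma\,w(\theta_m)\,\phi(0)\ \le\ 4\int_{\theta_m}^{\theta_m+\sigma/2}w\phi.$$
Because $m$ is independent of $\Theta$, averaging over $m$ gives
$$\mathbb E\big[w(\Theta)\,\mathbb 1(x'<\Theta\le\theta_m)\big]\le4\Lambda+o(1).\tag{6}$$

By the first bound, the region $\Theta\le x'$ contributes at most $O(\sigma)$ to $\mathbb E[H]$, with an absolute constant. Combining (5), (6) and the three bounds,
$$0\le O(\sigma)+(10\varepsilon_0-2^{-10})\Lambda+o(1).$$
The coefficient of $\Lambda$ is negative, so $\Lambda=O(\sigma)+o(1)$. Since $w\ge1$ above $x$, (6) yields
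$$\mathbb P(\Theta>x,\ F\ge\tfrac18)\le2\sigma+5\Lambda+o(1)=O(\sigma)+o(1).$$

The left side of (4) is therefore at most $\frac18\mathbb P(\Theta>x)+O(\sigma)+o(1)$. For small $\sigma$ and large $N$ the cap is slack, so the play is a BNE. No agent earns a positive payoff when $\Theta>x$ and $F<1/8$. Hence $W\le\overline W(x)+O(\sigma)+o(1)$. ∎
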